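\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\R}{\mathcal{R}}

\begin{document}
\title{\bf Borrowing strength for small area causal effects without a linking
model: minimax rates for planned and unplanned domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a census gives the distribution of treatment and covariates in each
of $m$ areas, and a survey gives outcomes for a small random sample. We ask how
closely one can match the best of $M$ arbitrary predictors of the area effects,
each using the whole sample of its area. No model links the areas, and in each
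area only one of a propensity model and an outcome mean model need be correct.
For bounded weighted outcomes and non-informative sample sizes with any known
law, we determine the minimax excess mean squared error up to logarithmic
factors. It is governed by the variation of the sample sizes. If every area has
exactly $k$ units, the excess is of order $1/k$, like the error of the direct
estimator, however many areas there are. If the sizes are Poisson with mean
$k\ge1$, as in unplanned domains, and $m\ge\log M$, it is $(\log M)/(mk)$ up to
logarithms. If they are a constant plus a Poisson variable, with mean $k$ and
variance $v\ge1$, it is $o(1/k)$ if and only if $mv/(k\log M)\to\infty$. The
upper bound uses a cross-validation that deletes units with outcome-dependent
probabilities and extrapolates in the number deleted.
\end{abstract}

\noindent{\it Keywords:} aggregation, cross-validation, double robustness,
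empirical Bayes, random sample size.

\section{Introduction}

A policy that helps one region may harm another, so its evaluation calls for a
map of local effects. Registers often record who was treated, but outcomes come
from surveys designed for national estimates. The areas of interest are then
unplanned domains, whose sample sizes are small and random. Small area methods
borrow strength across areas through a linking model. A causal analysis, on the
other hand, should not stand or fall with one model.

Ranjbar, Salvati and Pacini (2020) set out to meet both demands. They impute
unobserved outcomes by mixed or M-quantile models and apply inverse propensity
weights to the completed population. With bounded area samples, however, double
robustness cannot mean consistency for each area, as it does in their Theorem~1.
If the outcome model imputes one constant for all units, their estimate tends to
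zero as the area population grows, whatever the effect and even with the true
propensity. We therefore pose their question in terms of mean squared error
(MSE). Given several small area predictors, can we do as well as the best of them,
assuming only that the propensity model or the outcome mean model is right?

Later work does not settle this. Ito and Sugasawa (2026) develop doubly robust
estimators of area effects. Li, Zhang and Jiang (2026) prove asymptotic optimality
of the empirical best predictor under a Gaussian mixed model. Without a model, the
natural tool is sample splitting. Dong and Li (2026) and Kawano, Parker and Li
(2026) use it to compare small area estimators, and both note a gap between the
MSE at the reduced sample size, which splitting targets, and the full-sample MSE.
Similarly, the nonparametric empirical Bayes method of Ignatiadis et al.\ (2023),
with roots in Johns (1957), is guaranteed to match the Bayes rule for $k-1$ of the
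$k$ available replicates. Feldman et al.\ (2026) study the limits of assessing a
rule on the sample that it uses. Liu (2027) shows that unequal replication helps
in a different problem, that of estimating the distribution of the means.

In this paper we find the minimax excess MSE over full-sample predictors, up to
logarithms, for every law of the area sample sizes. We assume bounded weighted
outcomes, independent sampling within areas and non-informative sizes. The answer
has a simple reading. For learning how to predict from $a\ge1$ units, an area with
$a+r$ units is worth $\min(r^2,a)$ observations, and an area with at most $a$ units
is worth nothing in the worst case. Poisson sizes fluctuate by the square root of
their mean, which is just enough for a typical area to be worth its whole sample.
Thus the randomness of unplanned domains, usually regarded as a nuisance, permits
borrowing strength without a linking model at a nearly parametric rate.

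Several ingredients are known. Random counts yield exact risk identities (Robbins,
1956; Hudson, 1978), which Jana et al.\ (2023) use for empirical risk minimization.
Extrapolation in the number of deleted units is a jackknife idea (Schucany, Gray
and Owen, 1971). We aggregate by exponential weights, with an analysis in the
manner of Juditsky, Rigollet and Tsybakov (2008) and Audibert (2009). Our lower
bound combines the method of Assouad (1983) with the secret sharing of Shamir
(1979). What is new is the outcome-dependent deletion, which makes $r$ spare units
worth $r^2$ rather than the usual $r$, and the proof that this is the most they
can be worth.

Section~\ref{sec:not} gives the assumptions. Section~\ref{sec:pred} states the
minimax theorem and constructs the predictor. Section~\ref{sec:mse} gives the two
bounds behind the theorem, and Section~\ref{sec:des} applies them to particular
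designs. Section~\ref{sec:con} concludes. The longer proofs are in the
Supplementary Material that follows the references.

\section{Notation and assumptions}\label{sec:not}

Throughout, $c$ and $C$ are positive universal constants that may change from line
to line. We write $\bar a=\max(a,1)$ and read $1/0$ as $\infty$.

A unit of area $j\in\{1,\dots,m\}$ has covariates $\mathbf X$, treatment
$W\in\{0,1\}$ and potential outcomes $Y^0,Y^1$, with joint law $F_j$. The laws
$F_1,\dots,F_m$ are fixed and need not be related. The target is
$\tau_j=E_j(Y^1-Y^0)$. We treat the area populations as large, so that the census
gives the law of $(\mathbf X,W)$ in each area.

\begin{assump}[Strong ignorability within areas]\label{as1}
The observed outcome is $Y=Y^W$. Under each $F_j$, the potential outcomes are
integrable and independent of $W$ given $\mathbf X$, and
$0<P_j(W=1\mid\mathbf X)<1$.
\end{assump}

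\begin{assump}[Non-informative sample sizes]\label{as2}
The size $n_j$ has a known law $p_j$ on $\{0,1,2,\dots\}$. Given $n_j$, the sample
$s_j$ consists of $n_j$ independent copies of $(\mathbf X,W,Y)$ from $F_j$. Areas
are sampled independently.
\end{assump}

A sample may thus be empty or contain no treated unit.

Let $e_{j1}(\mathbf x)$ be a working propensity score, $e_{j0}=1-e_{j1}$, and
$\mathbf b(\mathbf x)$ a vector of regressors. For $w=0,1$ define the weight
$\alpha_{jw}=1/e_{jw}+\mathbf b^T\boldsymbol\lambda_{jw}$, where
$\boldsymbol\lambda_{jw}$ solves the census equation
\begin{equation}\label{eq:cal}
E_j\{1(W=w)\,\alpha_{jw}(\mathbf X)\,\mathbf b(\mathbf X)\}
=E_j\,\mathbf b(\mathbf X).
\end{equation}
The weighted outcome is $\phi_j=(2W-1)\,\alpha_{jW}(\mathbf X)\,Y$.

\begin{assump}[One correct model and bounded weighted outcomes]\label{as3}
In each area, \eqref{eq:cal} has a unique solution, $|\phi_j|\le1$, and at least
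one of the following holds:
\begin{enumerate}
\item[(i)] $e_{j1}$ is the true propensity score;
\item[(ii)] $E_j(Y^w\mid\mathbf X)=\mathbf b(\mathbf X)^T\boldsymbol\beta_{jw}$
for $w=0,1$ and some $\boldsymbol\beta_{j0},\boldsymbol\beta_{j1}$.
\end{enumerate}
\end{assump}

Any known bound on $\phi_j$ can be rescaled to one. The coefficients in (ii) are
free in each area, so random intercepts and treatment slopes with any distribution
are covered. The next fact is the familiar double robustness of calibrated weights
(Deville and S\"arndal, 1992; Kline, 2011).

\begin{prop}\label{prop:dr}
Under Assumptions \ref{as1} and \ref{as3}, $E_j\phi_j=\tau_j$.
\end{prop}
\begin{proof}
It suffices that $E_j\{1(W=w)\alpha_{jw}Y\}=E_jY^w$. Under (i),
$\boldsymbol\lambda_{jw}=0$ solves \eqref{eq:cal}, and this is the inverse
weighting identity. Under (ii), multiply \eqref{eq:cal} by
$\boldsymbol\beta_{jw}^T$.
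\end{proof}

The \emph{direct estimator} $\bar\phi(s_j)$ is the sample mean of $\phi_j$, taken
as zero for an empty sample. A \emph{rule} $\delta$ is any measurable map from an
area's census, working models and unordered sample to $[-1,1]$. Mixed model and
M-quantile predictors with given parameter values are rules after truncation. A
\emph{predictor} $\hat\tau=(\hat\tau_1,\dots,\hat\tau_m)$ may use the data of all
areas and may be randomized. Its risk is
\[
\MSE(\hat\tau)=\frac1m\sum_{j=1}^mE(\hat\tau_j-\tau_j)^2,
\]
and $\MSE(\delta)$ is the risk of applying $\delta$ to the whole sample of each
area. When all $p_j$ equal $p$, the minimax excess MSE is
\[
\R(p,m,M)=\sup_{\delta_1,\dots,\delta_M}\ \inf_{\hat\tau}\ \sup\
\Big\{\MSE(\hat\tau)-\min_{l\le M}\MSE(\delta_l)\Big\}.
\]
The inner supremum is over all laws $F_j$ and working models that satisfy
Assumptions \ref{as1} and \ref{as3}.

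\section{Small area predictors without a linking model}\label{sec:pred}

For $n\sim p$ and $a\ge0$, put
\[
\psi_a(n)=\min\{(n-a)_+,\sqrt{\bar a}\,\},\qquad V(a)=E\,\psi_a(n)^2,
\]
and
\begin{equation}\label{eq:rho}
\rho(p)=\sum_{a\ge0}p(a)\min\Big\{\frac1{\bar a},\ \frac{\log M}{mV(a)}\Big\},
\qquad
\rho_0(p)=\sum_{a\ge0}\frac{p(a)}{\bar a}.
\end{equation}
Then $0<\rho\le\rho_0\le1$, and $\rho_0$ bounds the MSE of the direct estimator.
The number $mV(a)$ is the effective sample size for learning how to predict from
$a$ units.

\begin{theo}\label{th:main}
Under Assumptions \ref{as1}--\ref{as3}, for every law $p$, every $m\ge1$ and every
$M\ge2$,
\[
\frac{c\,\rho}{\log^3(e/\rho)}\ \le\ \R(p,m,M)\ \le\
C\rho\,\log^5(e\rho_0/\rho).
\]
The lower bound holds even if treatment is assigned by a fair coin and both
working models are correct.
\end{theo}

The rest of this section constructs a predictor that attains the upper bound. It
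has one tuning constant $\Lambda\ge1$.

\subsection{Validation by tilted deletion}\label{sec:tilt}

Consider one area and drop the index $j$. Let $E_a$ denote expectation for a sample
$s$ of size $a$, and let $\xi(s)=\tau-\bar\phi(s)$. At this size the estimator
$\bar\phi+g$ has risk
\[
E_a(g-\xi)^2=E_ag^2-2E_a(\xi g)+E_a\xi^2 .
\]
The first term can be estimated directly and the last does not depend on $g$. We
estimate the cross term from a sample of size $n>a$.

Set $y=1/2+\phi/4\in[1/4,3/4]$, with mean $\mu=1/2+\tau/4$ and sample mean
$\bar y$. Put $z(s)=\log\{\mu/\bar y(s)\}$. Then
\begin{equation}\label{eq:z}
\xi=4\bar y\,(e^z-1),\qquad |z|\le|\xi|.
\end{equation}
For $t\le n-a$, a \emph{tilted deletion of order $t$} takes the first $a+t$ units
and removes a subset $\mathcal T$ of size $t$, drawn with probability proportional
to $\prod_{i\in\mathcal T}y_i$. Call the remaining sample $s^{(t)}$, and let
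\[
U_t=\bar y(s^{(t)})^{-t}\binom{a+t}{t}^{-1}
\sum_{|\mathcal T'|=t}\ \prod_{i\in\mathcal T'}y_i .
\]
The sum and the draw can be computed recursively (Chen, Dempster and Liu, 1994).
For $t=0$, $s^{(0)}$ is the first $a$ units and $U_0=1$. Averaging over
$\mathcal T$, and using the independence of a fixed subset and its complement,
gives for every bounded symmetric function $f$
\begin{equation}\label{eq:tilt}
E\{U_t\,f(s^{(t)})\}=E_a(e^{tz}f).
\end{equation}

By \eqref{eq:z} we need the difference between $t=1$ and $t=0$. Deleting many units
magnifies $z$, while $U_t$ stays bounded for $t\le\sqrt a$. We therefore evaluate
\eqref{eq:tilt} at widely spaced orders and interpolate. Let
\[
\kappa_a=2\sqrt{\Lambda/\bar a},\qquad T=\min(n-a,\,1/\kappa_a),\qquad
L=\lceil\Lambda\rceil .
\]
If $T\ge L^2$, put $h=\lfloor T/L^2\rfloor$ and $t_i=hi^2$ for $i=0,\dots,L$, and
define
\[
\gamma_i=\prod_{i'\ne i}\frac{1-t_{i'}}{t_i-t_{i'}}-1(i=0),\qquad
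\hat H_a(g)=4\sum_{i=0}^L\gamma_i\,U_{t_i}\,\bar y(s^{(t_i)})\,g(s^{(t_i)}).
\]
If $T<L^2$, hold out unit $a+1$, whose weighted outcome is $\phi^{(a+1)}$, and
define
\[
\hat H_a(g)=\{\phi^{(a+1)}-\bar\phi(s^{(0)})\}\,g(s^{(0)}).
\]
The same deletions are used for every $g$, so $\hat H_a$ is linear.

\begin{lem}\label{lem:H}
Fix $n>a\ge0$ and let $\psi=\psi_a(n)$. For every symmetric function $g$ of $a$
units with $|g|\le G$,
\begin{align}
|E\hat H_a(g)-E_a(\xi g)|&\le CGe^{-\Lambda}/\sqrt{\bar a},\label{eq:H1}\\
|\hat H_a(g)|&\le C\Lambda^{5/2}G/\psi,\label{eq:H2}\\
E\hat H_a(g)^2&\le C\Lambda^5\psi^{-2}\,(E_ag^2+G^2e^{-\Lambda}).\label{eq:H3}
\end{align}
\end{lem}

The proof is in Section~\ref{S1}. No stability or smoothness of $g$ is required.

\subsection{The aggregated predictor}

Let $V_j$ be the function $V$ of the law $p_j$. Put $\rho=\max_j\rho(p_j)$ and
$\rho_0=\max_j\rho_0(p_j)$. We borrow strength only at the sizes in
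\[
A_j=\{a:\ p_j(a)>0,\ mV_j(a)>\bar a\log M\}.
\]
For a sample $s$ of size $a$ from area $j$, let $g_{jl}(s)$ be
$\delta_l(s)-\bar\phi(s)$ truncated to $[-\kappa_a,\kappa_a]$. Area $j$ scores a
function $g$ at the sizes below its own:
\begin{equation}\label{eq:score}
\hat R_j(g)=\sum_{a\in A_j,\ a<n_j}\frac{p_j(a)\,\psi_a(n_j)^2}{V_j(a)}
\big\{g(s^{(0)})^2-2\hat H_a(g)\big\},
\end{equation}
where $s^{(0)}$ is the first $a$ units of $s_j$. With $\Gamma=m\rho/\log M$ and
$\eta=1/(C_0\Lambda^5\Gamma)$, for a large universal constant $C_0$, the predictor
is
\begin{equation}\label{eq:pred}
\hat\tau_j=\bar\phi(s_j)+1(n_j\in A_j)\sum_{l=1}^M\omega_{jl}\,g_{jl}(s_j),
\qquad
\omega_{jl}\propto\exp\Big\{-\eta\sum_{j'<j}\hat R_{j'}(g_{j'l})\Big\},
\end{equation}
with $\sum_l\omega_{jl}=1$.

\section{Bounds on the excess MSE}\label{sec:mse}

\subsection{Excess MSE of the aggregated predictor}

\begin{theo}\label{th:up}
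Under Assumptions \ref{as1}--\ref{as3}, for any laws $p_1,\dots,p_m$, any $M\ge2$
rules and any $\Lambda\ge1$, the predictor \eqref{eq:pred} satisfies
\[
\MSE(\hat\tau)\le\min_{l\le M}\MSE(\delta_l)
+C\big(\Lambda^5\rho+\Lambda e^{-\Lambda}\rho_0\big).
\]
This remains true if the rules used in area $j$ are fitted on the samples of areas
$1,\dots,j-1$.
\end{theo}

The proof is in Section~\ref{S2}. Taking $\Lambda=\log(e\rho_0/\rho)$ gives the
upper bound of Theorem~\ref{th:main}. For fixed rules, the dependence on the order
of the areas can be removed by averaging over orders, which preserves the bound by
convexity.

The proof uses the working models only through Proposition~\ref{prop:dr}. If both
are wrong but $|\phi_j|\le1$, the theorem holds for the targets $E_j\phi_j$. All
predictions lie in $[-1,1]$, so it then holds for the $\tau_j$ with the added term
$4m^{-1}\sum_j|E_j\phi_j-\tau_j|$.

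\subsection{Excess MSE of an arbitrary predictor}

For $a\ge1$, let $\mathcal H$ be the set of powers of two in $[1,\sqrt a]$. With
$n\sim p$, put
\[
Q(a)=P(a\le n<2a),\qquad v_h=h\,P(n-a>h/2)^{1/2},\qquad
V^*(a)=\Big(\sum_{h\in\mathcal H}v_h\Big)^2 .
\]
Also put $Q(0)=p(0)$ and $V^*(0)=V(0)=P(n\ge1)$. The Cauchy--Schwarz inequality and
a geometric sum give
\begin{equation}\label{eq:Vstar}
V^*(a)\le C\log(2\bar a)\,V(a).
\end{equation}

\begin{prop}\label{prop:low}
For every $p$, $m\ge1$, $M\ge2$ and $a\ge0$,
\[
\R(p,m,M)\ge c\,Q(a)\min\Big\{\frac1{\bar a},\ \frac{\log M}{mV^*(a)}\Big\}.
\]
\end{prop}

Section~\ref{S3} proves this and deduces the lower bound of Theorem~\ref{th:main}.
In the construction, any $a$ units together reveal a signal that predicts the error
of the direct estimator. Samples of size $a$ carry no information on whether the
association is positive or negative. Samples of size $a+r$ carry information of
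order $\min(r^2/a,1)$, up to a logarithm.

\section{Planned and unplanned domains}\label{sec:des}

When each member of a large population is sampled independently with a small
probability, the size of a domain sample is approximately Poisson. A planned domain
has a fixed size. The next result covers both cases and the range between them.

\begin{theo}\label{th:des}
Let Assumptions \ref{as1}--\ref{as3} hold, and let $p$ have mean $k\ge1$ and
variance $v$. Let $m\ge1$ and $M\ge2$.
\begin{enumerate}
\item[(a)] If $v=0$, then $c/k\le\R\le1/k$.
\item[(b)] If $n=k_0+\operatorname{Poisson}(v)$ with an integer $k_0\ge0$ and
$v\ge1$, then
\[
c\,\frac xk\le\R\le C\,\frac xk\,\log^7\frac ex,\qquad
x=\min\Big\{1,\ \frac{k\log M}{mv}\Big\}.
\]
Along any sequence of such problems, $k\R\to0$ if and only if
$mv/(k\log M)\to\infty$.
\item[(c)] For every such $p$,
\[
\R\ge\frac{c}{\log^3(emk)}\min\Big\{\frac1k,\ \frac{\log M}{m\min(v,k)}\Big\}.
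\]
\end{enumerate}
\end{theo}

In (b) the total \emph{variance} $mv$ of the sample sizes takes the place usually
held by the total sample size $mk$. The two agree for Poisson sizes. By (c), no law
with the same mean does better than the Poisson, up to logarithms.

The variance alone does not determine the rate. If $n$ is uniform on
$\{k,\dots,k+r-1\}$ with $1\le r\le\sqrt k$, then $V(k+r-1-i)\asymp i^3/r$, and
summing \eqref{eq:rho} gives
\[
\rho\asymp\frac1k\min\Big\{1,\ \frac1r+\Big(\frac{k\log M}{mr^2}\Big)^{1/3}\Big\}.
\]
Here the cap on the sample size produces a cube-root rate and a floor.

Finally, in unplanned domains one can compete with a whole parametric family.

\begin{cor}\label{cor}
Let Assumptions \ref{as1}--\ref{as3} hold with $n_j\sim\operatorname{Poisson}(k_j)$
and $k_j\ge k\ge1$. Let $\delta_\theta$, $\theta\in[0,1]^d$, be rules with
$|\delta_\theta-\delta_{\theta'}|\le K\|\theta-\theta'\|_\infty$ for some $K\ge1$.
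There is a predictor, not depending on the unknown $F_j$, such that
\[
\MSE(\hat\tau)\le\inf_\theta\MSE(\delta_\theta)
+C\,\frac{d\,\log(2Kmk)\log^7(em)}{mk}.
\]
\end{cor}

Suppose that $\delta_\theta$ is the best predictor under a hierarchical model with
independent areas and parameter $\theta$. If that model is right, averaging over
the random effects shows that $\hat\tau$ approaches the risk of the best predictor
at this rate. If it is wrong and only the propensity model is right, $\hat\tau$
still matches the most useful value of $\theta$, which is the aim of observed best
prediction (Jiang, Nguyen and Rao, 2011). This form of double robustness holds with
bounded expected sample sizes. The proofs for this section are in
Section~\ref{S4}.

\section{Conclusion}\label{sec:con}

Under Assumptions \ref{as1}--\ref{as3}, the cost of choosing among small area
predictors of causal effects without a linking model is given by \eqref{eq:rho}, up
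to logarithms. It is nearly parametric for Poisson sample sizes, and it does not
vanish with the number of areas under equal allocation.

The lower bounds concern the worst case over rules. They use deliberately irregular
rules, and do not preclude the validation of stable predictors in planned domains.
The powers of the logarithms are probably not optimal. Informative sample sizes,
cluster sampling and rules fitted on all areas at once are outside our results.

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Assouad, P. (1983). Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris
S\'er. I} 296, 1021--1024.

Audibert, J.-Y. (2009). Fast learning rates in statistical inference through
aggregation. \emph{Ann. Statist.} 37, 1591--1646.

Chen, X.-H., Dempster, A. P. and Liu, J. S. (1994). Weighted finite population
sampling to maximize entropy. \emph{Biometrika} 81, 457--469.

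Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey
sampling. \emph{J. Amer. Statist. Assoc.} 87, 376--382.

Dong, Q. and Li, Z. R. (2026). Design-based cross-validation for comparing small
area estimators. arXiv:2604.23464.

Feldman, V., Kale, S., Raman, V., Talwar, K. and Tewari, A. (2026). A unified
framework for probability estimation of data-dependent events. arXiv:2610.41244.

Hudson, H. M. (1978). A natural identity for exponential families with applications
in multiparameter estimation. \emph{Ann. Statist.} 6, 473--484.

Ignatiadis, N., Saha, S., Sun, D. L. and Muralidharan, O. (2023). Empirical Bayes
mean estimation with nonparametric errors via order statistic regression on
replicated data. \emph{J. Amer. Statist. Assoc.} 118, 987--999.

Ito, T. and Sugasawa, S. (2026). Causal small area estimation with survey-only
covariates. arXiv:2605.03285.

Jana, S., Polyanskiy, Y., Teh, A. and Wu, Y. (2023). Empirical Bayes via ERM and
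Rademacher complexities: the Poisson model. \emph{Conference on Learning Theory}.

Jiang, J., Nguyen, T. and Rao, J. S. (2011). Best predictive small area estimation.
\emph{J. Amer. Statist. Assoc.} 106, 732--745.

Johns, M. V. (1957). Non-parametric empirical Bayes procedures. \emph{Ann. Math.
Statist.} 28, 649--669.

Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror
averaging. \emph{Ann. Statist.} 36, 2183--2206.

Kawano, S., Parker, P. A. and Li, Z. R. (2026). On data thinning for model
validation in small area estimation. arXiv:2604.04141.

Kline, P. (2011). Oaxaca--Blinder as a reweighting estimator. \emph{Amer. Econ.
Rev.} 101(3), 532--537.

Li, Y., Zhang, J. and Jiang, J. (2026). Small area causal inference.
arXiv:2611.22339.

Liu, Y. (2027). Replication counts for estimating a distribution of means.
arXiv:2612.50815.

Ranjbar, S., Salvati, N. and Pacini, B. (2020). Estimating heterogeneous causal
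effects in observational studies using small area predictors. arXiv:2001.03719.

Robbins, H. (1956). An empirical Bayes approach to statistics. \emph{Proc. Third
Berkeley Symp.} 1, 157--163.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in
estimation. \emph{J. Amer. Statist. Assoc.} 66, 524--533.

Shamir, A. (1979). How to share a secret. \emph{Comm. ACM} 22, 612--613.

\endgroup

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Lemma \ref{lem:H}}\label{S1}

For $a\ge1$, Hoeffding's lemma gives $E_ae^{t\xi}\le e^{t^2/(2a)}$. We also have
\begin{equation}\label{eq:hoef}
P_a(|\xi|>\kappa_a)\le2e^{-2\Lambda},\qquad E_a\xi^2\le1/\bar a,\qquad
E_a\xi^4\le C/\bar a^2 ,
\end{equation}
and these three bounds are trivial for $a=0$. Since $T\ge\psi/(2\sqrt\Lambda)$,
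\begin{equation}\label{eq:LT}
L^2/T\le8\Lambda^{5/2}/\psi .
\end{equation}
If $T<L^2$, then $\hat H_a(g)$ is unbiased and at most $2|g(s^{(0)})|$ in absolute
value. The left side of \eqref{eq:LT} exceeds one, so the lemma follows. Assume now
that $T\ge L^2$. Then $a\ge4$ and $t_L\le T\le\sqrt a/2$.

\emph{The coefficients.} For $i\ge1$ we have $|1-t_i|\le hi^2$, so
\[
|\gamma_i|\le\frac1{hi^2}\prod_{\substack{1\le i'\le L\\ i'\ne i}}
\frac{i'^2}{|i'^2-i^2|}
=\frac1{hi^2}\cdot\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le\frac2{hi^2}.
\]
The $\gamma_i$ sum to zero, and $h\ge T/(2L^2)$. Hence, by \eqref{eq:LT},
\begin{equation}\label{eq:gam}
\sum_{i=0}^L|\gamma_i|\le7/h\le C\Lambda^{5/2}/\psi .
\end{equation}

\emph{Bias.} Apply the Lagrange remainder formula to $t\mapsto e^{tz}$ at $t=1$. It
gives
\begin{align*}
\Big|e^z-1-\sum_i\gamma_ie^{t_iz}\Big|
&\le\frac{|z|^{L+1}e^{T|z|}\,h^L(L!)^2}{(L+1)!}
\le|z|\,e^{T|z|}\Big(\frac{T|z|}L\Big)^L
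\le|z|\,e^{2T|z|-L},
\end{align*}
where the last step uses $u\le e^{u-1}$. By \eqref{eq:z} and \eqref{eq:tilt}, the
bias is at most $3Ge^{-L}E_a(|\xi|e^{2T|\xi|})$. Since
$E_ae^{4T|\xi|}\le2e^{8T^2/a}\le2e^2$, the Cauchy--Schwarz inequality gives
\eqref{eq:H1}.

\emph{Range.} By Maclaurin's inequality, the average of
$\prod_{i\in\mathcal T'}y_i$ over subsets of size $t$ is at most the $t$th power of
the mean of the $a+t$ values. That mean is at most
$\bar y(s^{(t)})+t/(2a)\le\bar y(s^{(t)})(1+2t/a)$. Thus
$0\le U_t\le e^{2t^2/a}\le2$ for $t\le T$. With \eqref{eq:gam} this proves
\eqref{eq:H2}.

\emph{Second moment.} For $t\le T$, by \eqref{eq:tilt} and $T\kappa_a\le1$,
\[
E\{U_t^2g(s^{(t)})^2\}\le2E_a(e^{T|\xi|}g^2)
\le2e\,E_ag^2+2G^2E_a\{e^{T|\xi|}1(|\xi|>\kappa_a)\}.
\]
The last expectation is at most $Ce^{-\Lambda}$ by Cauchy--Schwarz and
\eqref{eq:hoef}. Minkowski's inequality and \eqref{eq:gam} give \eqref{eq:H3}. \qed

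\section{Proof of Theorem \ref{th:up}}\label{S2}

Put $\epsilon_0=\Lambda e^{-\Lambda}\rho_0$. Condition on the samples and deletions
of the areas before $j$, so that the $g_{jl}$ and $\omega_{jl}$ are fixed. Define
\[
\|g\|_j^2=\sum_{a\in A_j}p_j(a)E_ag^2,\qquad
R_j(g)=\|g-\xi\|_j^2-\|\xi\|_j^2 .
\]
The definitions of $A_j$ and $\rho$ give
\begin{equation}\label{eq:split}
\sum_{a\in A_j}\frac{p_j(a)}{V_j(a)}\le\Gamma,\qquad
\sum_{a\notin A_j}\frac{p_j(a)}{\bar a}\le\rho .
\end{equation}

\emph{Step 1: the scores.} Let $g$ and $g'$ be bounded by $\kappa_a$ at each size
$a$. Since $E\psi_a(n_j)^2=V_j(a)$, \eqref{eq:H1} yields
\begin{equation}\label{eq:bias}
|E\hat R_j(g)-R_j(g)|\le C\epsilon_0 .
\end{equation}
Let $\Delta=\hat R_j(g)-\hat R_j(g')$, and let $\Delta_a$ be the corresponding
difference of the braces in \eqref{eq:score}. Write $\psi=\psi_a(n_j)$. We have
$|g^2-g'^2|\le2\kappa_a|g-g'|$ and $\kappa_a\le2\sqrt\Lambda/\psi$. Applying
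Lemma~\ref{lem:H} to $g-g'$ with $G=2\kappa_a$ gives
\[
|\Delta_a|\le\frac{C\Lambda^3}{\psi^2},\qquad
E(\Delta_a^2\mid n_j)\le\frac{C\Lambda^5}{\psi^2}\,q_a,\qquad
q_a=E_a(g-g')^2+\frac{\Lambda e^{-\Lambda}}{\bar a}.
\]
Hence $|\Delta|\le C\Lambda^3\Gamma$. By the Minkowski and Cauchy--Schwarz
inequalities and \eqref{eq:split},
\begin{equation}\label{eq:var}
E\Delta^2\le C\Lambda^5\Big\{\sum_{a\in A_j}p_j(a)\sqrt{q_a/V_j(a)}\Big\}^2
\le C\Lambda^5\Gamma\,(\|g-g'\|_j^2+\epsilon_0).
\end{equation}

\emph{Step 2: aggregation.} Let $\hat g_j=\sum_l\omega_{jl}g_{jl}$ and
$\Delta_{jl}=\hat R_j(g_{jl})-\hat R_j(\hat g_j)$. Because $R_j$ is quadratic,
\[
\sum_l\omega_{jl}\{R_j(g_{jl})-R_j(\hat g_j)\}
=\sum_l\omega_{jl}\|g_{jl}-\hat g_j\|_j^2=:D_j .
\]
For $C_0$ large we have $\eta|\Delta_{jl}|\le1$, and the factor $C\Lambda^5\Gamma$
in \eqref{eq:var} is at most $1/\eta$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$,
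together with \eqref{eq:bias} and \eqref{eq:var},
\[
E\sum_l\omega_{jl}e^{-\eta\Delta_{jl}}
\le1-\eta(D_j-C\epsilon_0)+\eta(D_j+\epsilon_0)\le1+C\eta\epsilon_0 .
\]
The normalizing constants of the weights telescope. So, for every $l$,
\begin{align*}
\sum_j\Big\{\log\sum_{l'}\omega_{jl'}e^{-\eta\Delta_{jl'}}
-\eta\hat R_j(\hat g_j)\Big\}
&=\log\frac1M\sum_{l'}e^{-\eta\sum_j\hat R_j(g_{jl'})}\\
&\ge-\log M-\eta\sum_j\hat R_j(g_{jl}).
\end{align*}
Take unconditional expectations, and use Jensen's inequality and \eqref{eq:bias}.
This gives
\begin{equation}\label{eq:agg}
\frac1m\sum_jE\big(\|\hat g_j-\xi\|_j^2-\|g_{jl}-\xi\|_j^2\big)
\le\frac{\log M}{\eta m}+C\epsilon_0=C_0\Lambda^5\rho+C\epsilon_0 .
\end{equation}

\emph{Step 3: truncation and the other sizes.} If $|\xi|\le\kappa_a$, truncation
does not move $\delta_l-\bar\phi$ away from $\xi$. Otherwise
$(g_{jl}-\xi)^2\le4\xi^2$. So by \eqref{eq:hoef} and Cauchy--Schwarz,
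\[
E_a(g_{jl}-\xi)^2\le E_a(\delta_l-\tau_j)^2+Ce^{-\Lambda}/\bar a .
\]
At sizes outside $A_j$ the predictor is the direct estimator. These sizes
contribute at most $\rho$ to its risk, by \eqref{eq:hoef} and \eqref{eq:split}.
Combining these two facts with \eqref{eq:agg} proves the theorem. \qed

\section{Proofs of the lower bounds}\label{S3}

\subsection*{Proof of Proposition \ref{prop:low}}

Fix $a$. We shall generate an area law at random from latent variables, and then
draw a sample $s$ of size $n\sim p$ from it. Call the joint law $P_0$. In every
area, treatment is a fair coin and the covariate is constant. Both working models
therefore hold with $e_{j1}=1/2$ and $\mathbf b=1$. One function
$\Psi\in\{-1,1\}$ of the latent variables will have mean zero, and
$\bar\Psi=E_0(\Psi\mid s)$ and $\mathcal C=\operatorname{cov}_0(\tau,\Psi\mid s)$
will satisfy
\begin{equation}\label{eq:two}
E_0\bar\Psi^2\le CV^*(a)/\bar a,\qquad E_0\,\mathcal C^2\ge cQ(a)/\bar a .
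\end{equation}

\emph{Step 1: \eqref{eq:two} implies the proposition.} For $0<\epsilon\le1/2$, let
$P_\pm$ have density $1\pm\epsilon\Psi$ with respect to $P_0$. This changes only
the law of the latent variables. The sample has density
$1\pm\epsilon\bar\Psi\ge1/2$, and the posterior means are
\[
\delta_\pm=E_\pm(\tau\mid s)
=E_0(\tau\mid s)\pm\frac{\epsilon\,\mathcal C}{1\pm\epsilon\bar\Psi}.
\]
Thus $|\delta_+-\delta_-|\ge2\epsilon|\mathcal C|$.

Let $J=\lfloor\log_2M\rfloor$ and $\sigma\in\{-,+\}^J$. Independently for each
area, draw a type $\ell$ uniformly from $\{1,\dots,J\}$, use it as the value of the
covariate, and generate the area from $P_{\sigma_\ell}$. Take the $2^J\le M$ rules
$\delta_\sigma(\ell,s)=\delta_{\sigma_\ell}(s)$. Under $\sigma$, the value of
$\delta_\sigma$ in area $j$ is the conditional mean of $\tau_j$ given all the data.
Hence $\R$ is at least the infimum over $\hat\tau$ of the average, over $j$ and
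$\sigma$, of $E_\sigma\{\hat\tau_j-\delta_\sigma(\ell_j,s_j)\}^2$.

Fix $j$, its type $\ell$, and all signs except $\sigma_\ell$. Since
$(\sqrt{1+u}-\sqrt{1-u})^2\le2u^2$, the two possible laws of the data from the
other areas have squared Hellinger distance at most $2m\epsilon^2E_0\bar\Psi^2/J$.
Choose
\[
\epsilon^2=c\min\{1,\ \bar aJ/(mV^*(a))\}
\]
with $c$ so small that this is at most $1/4$. The two laws then have common mass at
least $1/2$. These data are independent of $s_j$, and
$(\hat\tau_j-\delta_+)^2+(\hat\tau_j-\delta_-)^2\ge(\delta_+-\delta_-)^2/2$. The
average over $\sigma_\ell$ is therefore at least
$E_0(\delta_+-\delta_-)^2/16\ge\epsilon^2E_0\,\mathcal C^2/4$. By \eqref{eq:two}
this is the required bound.

\emph{Step 2: construction for $a\ge1$.} Put $\lambda=a^{-1/2}$. We define a finite
family of functions $f_\iota$ of $u\in\{0,\dots,a\}$. Two of them, indexed by
$\zeta=\pm1$, are
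\[
f_\zeta(u)=\zeta\,e^{-\zeta\lambda(u-a/2)} .
\]
For each $h\in\mathcal H$ with $v_h>0$, let $b_h^2=v_h/\sum_{h'}v_{h'}$. For each
segment $[u_0,u_0+h)$ with $u_0\in\{0,h,2h,\dots\}$ and $u_0\le a$, include the two
functions
\[
b_h\cosh\{\lambda(u-u_0)\},\qquad b_h\,\frac{\sinh\{\lambda(u-u_0)\}}{\lambda h},
\]
set to zero outside the segment. Let the $\Omega_\iota$ be independent with density
$e^{-|x|}/2$, and let $\zeta$ be an independent uniform sign. Define
\[
Z_u=\sum_\iota\Omega_\iota f_\iota(u),\qquad S_u=\sign Z_u,\qquad
\Psi=\sign\Omega_\zeta .
\]

Take a prime $q>4a^2+1$ and regard $S_u$ as an element of the field $\mathbb F_q$.
Independently for each $u$, draw a pair of polynomials $(G_{u1},G_{u0})$ over
$\mathbb F_q$, uniformly subject to
\[
\deg G_{u1}<u,\qquad \deg G_{u0}<a-u,\qquad G_{u1}(0)+G_{u0}(0)=S_u .
\]
A polynomial of negative degree is zero. The latent variables are $\zeta$, the
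$\Omega_\iota$ and these polynomials.

Given them, a unit draws independently a bit $B$ with odds $e^{\zeta\lambda}$, a
uniform label $t\in\mathbb F_q\setminus\{0\}$, a uniform sign $\chi$ and a fair
coin $W$. Its \emph{mark} is $(t,G_{0B}(t),\dots,G_{aB}(t))$. Let
$\operatorname{enc}$ be a fixed injection from the set of marks to $(0,1/8)$, and
put
\[
Y^1=-Y^0=(2B-1)/4+\chi\operatorname{enc}(\text{mark}).
\]
Then $\phi=2Y^1\in[-1,1]$ and $\tau=\frac12\zeta\tanh(\lambda/2)$. Observing
$(W,Y)$ is equivalent to observing $W$, $\chi$, $B$ and the mark.

\emph{Step 3: what a sample reveals.} Let the sample have $\nu_1$ units with $B=1$
and $\nu_0$ with $B=0$. Put $r=n-a$, $d=(\nu_1-\nu_0)/2$ and
\[
I=\{u:\ u\le\nu_1,\ a-u\le\nu_0\}=[\nu_1-r,\nu_1]\cap\{0,\dots,a\}.
\]
This set is nonempty exactly when $r\ge0$. If $u\in I$ and the labels are distinct,
interpolation recovers $G_{u1}$ and $G_{u0}$, and hence $S_u$.

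If $u\notin I$, suppose that $\nu_1<u$; the other case is symmetric. Some
polynomial of degree less than $u$ equals one at zero and vanishes at the labels of
all units with $B=1$. Adding a multiple of it to $G_{u1}$ shifts $S_u$ and changes
no observed value. So the law of the observed evaluations does not depend on $S_u$.
It follows that $s$ is conditionally independent of $(\zeta,\Omega)$ given
\[
\mathcal G=(n,\ B_1,\dots,B_n,\ Z_I).
\]
Under $P_0$, $\Omega$ is independent of $\zeta$, $n$ and the bits. Given the bits,
$\zeta$ is independent of the marks, with probabilities
$\pi_\zeta=e^{\zeta\lambda d}/\{2\cosh(\lambda d)\}$.

\emph{Step 4: the first bound in \eqref{eq:two}.} Let
$f=\sum_\iota\beta_\iota f_\iota$, let $I$ be fixed, and let $\Phi$ be bounded and
measurable. Differentiating the shifted Laplace densities under the integral gives
\begin{equation}\label{eq:stein}
\frac{d}{d\theta}E\,\Phi(Z_I+\theta f_I)\Big|_{\theta=0}
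=E\Big\{\Phi(Z_I)\sum_\iota\beta_\iota\sign\Omega_\iota\Big\}.
\end{equation}
Therefore $E(\sum_\iota\beta_\iota\sign\Omega_\iota\mid Z_I)$ depends on $\beta$
only through the restriction of $f$ to $I$. Its second moment is at most
$\sum_\iota\beta_\iota^2$, for any $\beta$ that gives this restriction.

Condition on $n$ and the bits. Then
$E_0(\Psi\mid\mathcal G)=E(\sum_\zeta\pi_\zeta\sign\Omega_\zeta\mid Z_I)$, which
corresponds to
\[
f(u)=\sum_\zeta\pi_\zeta f_\zeta(u)
=\frac{\sinh\{\lambda(u^*-u)\}}{\cosh(\lambda d)},\qquad
u^*=d+\frac a2=\nu_1-\frac r2 .
\]
If $r\le0$, then $I$ is empty or equals $\{u^*\}$. So $f$ vanishes on $I$, and
$E_0(\Psi\mid\mathcal G)=0$.

Suppose that $h/2<r\le h$ with $h\in\mathcal H$, which has positive probability
only if $v_h>0$. Then $I$ meets at most two segments of length $h$. On each of them
$|u^*-u_0|\le2h$, and
\begin{align*}
\sinh\{\lambda(u^*-u)\}={}&\sinh\{\lambda(u^*-u_0)\}\cosh\{\lambda(u-u_0)\}\\
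&-\cosh\{\lambda(u^*-u_0)\}\sinh\{\lambda(u-u_0)\}.
\end{align*}
As $\lambda h\le1$, this represents $f$ on $I$ with at most four coefficients, each
bounded by $C\lambda h/b_h$. The conditional second moment is thus at most
$Ch^2/(ab_h^2)$.

For $r>h_{\max}=\max\mathcal H$ we use the bound one. Since $h_{\max}>\sqrt a/2$,
this event has probability at most $4v_{h_{\max}}^2/a$. By Step~3 and Jensen's
inequality,
\[
E_0\bar\Psi^2\le E_0\{E_0(\Psi\mid\mathcal G)^2\}
\le\frac Ca\sum_{h:\,v_h>0}\frac{v_h^2}{b_h^2}+\frac{4v_{h_{\max}}^2}a
\le\frac{CV^*(a)}a .
\]

\emph{Step 5: the second bound in \eqref{eq:two}.} Let $\mathcal E$ be the event
that $a\le n<2a$, that $|d|\le2\sqrt a$, and that the labels are distinct. For
$n<2a$,
\[
E_0(d^2\mid n)\le n/4+(n\lambda/4)^2\le3a/4 .
\]
Independently of the bits, the labels are distinct with probability at least $1/2$.
So $P_0(\mathcal E)\ge Q(a)/4$.

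On $\mathcal E$, let $u$ be the point of $I$ nearest to $a/2$, taking the smaller
one in a tie. Then $|u-a/2|\le\max(|d|,1/2)\le2\sqrt a$, and $S_u1_{\mathcal E}$ is
a function of $s$. For fixed $u$ in this range,
$\operatorname{var}Z_u=2\sum_\iota f_\iota(u)^2\le C$, because $\sum_hb_h^2\le1$.
The density $\varphi_u$ of $Z_u$ is continuous, symmetric and log-concave. It is
therefore largest at zero, and
$\varphi_u(0)\ge(12\operatorname{var}Z_u)^{-1/2}\ge c$.

Identity \eqref{eq:stein} with $\Phi=\sign$ gives
$E(S_u\sign\Omega_\zeta)=2f_\zeta(u)\varphi_u(0)$ for fixed $u$ and $\zeta$. By
Step~3, $E_0(\zeta\mid s)=\tanh(\lambda d)$. Hence
\begin{align*}
E_0(\mathcal CS_u1_{\mathcal E})
&=E_0\big[\{\tau-E_0(\tau\mid s)\}\Psi S_u1_{\mathcal E}\big]\\
&=\tanh(\lambda/2)\,E_0\big[\{1-\zeta\tanh(\lambda d)\}
e^{-\zeta\lambda(u-a/2)}\varphi_u(0)1_{\mathcal E}\big]
\ge cP_0(\mathcal E)/\sqrt a .
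\end{align*}
By Cauchy--Schwarz, $E_0\,\mathcal C^2\ge cP_0(\mathcal E)/a\ge cQ(a)/a$.

\emph{Step 6: the case $a=0$.} Take $\lambda=1$, omit the marks, and let
$\Psi=\zeta$. For an empty sample $\bar\Psi=0$ and
$\mathcal C=\frac12\tanh\frac12$. Since $|\bar\Psi|\le1$ always, \eqref{eq:two}
holds. \qed

\subsection*{The lower bound of Theorem \ref{th:main}}

We use an elementary fact. Let $P(a)$ be the tail sums of nonnegative masses $p(a)$
with total at most one. Then, for $0<\epsilon\le1$,
\begin{equation}\label{eq:haz}
\sum_{a:\,P(a)\ge\epsilon}p(a)/P(a)\le1+\log(1/\epsilon).
\end{equation}
Indeed, the last term is at most one, and every other term is at most
$\log\{P(a)/P(a+1)\}$.

Let $\Lambda_1=\log(e/\rho)$. Sizes above $4/\rho$ contribute at most $\rho/4$ to
the sum defining $\rho$. Divide the other sizes into $D\le C\Lambda_1$ blocks,
namely $\{0\}$ and their intersections with the intervals $[2^i,2^{i+1})$. Let
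$P(a)$ be the probability that $n\ge a$ and $n$ is in the block of $a$. Then
$P(a)\le Q(a)$.

The sizes with $P(a)<\rho/(4D)$ have total probability at most $\rho/4$. The
remaining sizes therefore contribute at least $\rho/2$, and over them
$\sum p(a)/P(a)\le C\Lambda_1^2$ by \eqref{eq:haz}. Hence some $a\le4/\rho$
satisfies
\[
Q(a)\min\Big\{\frac1{\bar a},\ \frac{\log M}{mV(a)}\Big\}\ge c\rho/\Lambda_1^2 .
\]
Proposition~\ref{prop:low} and \eqref{eq:Vstar} give $\R\ge c\rho/\Lambda_1^3$. \qed

\section{Proofs of Theorem \ref{th:des} and Corollary \ref{cor}}\label{S4}

\emph{Part (a).} The direct estimator gives the upper bound.
Proposition~\ref{prop:low} with $a=k$, $Q(k)=1$ and $V^*(k)=0$ gives the lower
bound.

\emph{Part (b), lower bound.} Write $n=k_0+N$ and take $a=k_0+\lfloor v\rfloor$, so
that $1\le a\le k$. Then
$Q(a)\ge P(\lfloor v\rfloor\le N<2\lfloor v\rfloor)\ge c$, because this probability
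is bounded below for $v$ in bounded subsets of $[1,\infty)$ and tends to $1/2$.
Since $E(n-a)^4\le Cv^2$, we have $v_h\le\min(h,Cv/h)$. Summing over powers of two
gives $V^*(a)\le Cv$. Now apply Proposition~\ref{prop:low}.

\emph{Part (b), upper bound.} We have $\rho_0\le2E(1+N)^{-1}\le2/v$ and
$\rho_0\le1/k_0$, so $\rho_0\le4/k$. We claim that
\begin{equation}\label{eq:pois}
\rho\le C(x/k)\log^2(e/x).
\end{equation}
Theorem~\ref{th:up} with $\Lambda=\log(e/x)$ then gives the result.

The claim is clear for $x=1$, so let $x<1$. Put $P(a)=P(n\ge a)$, $\epsilon=x/5$
and $\Lambda_2=\log(e/\epsilon)$. As $v\le k$, Cantelli's inequality gives
$P(a)\ge1/5$ for $a\le k/2$. Sizes with $P(a)<\epsilon$ therefore exceed $k/2$, and
they contribute at most $2\epsilon/k$ to $\rho$.

By Bernstein's inequality, $P(N>N_*)\le\epsilon/2$ for
$N_*=v+C(\sqrt{v\Lambda_2}+\Lambda_2)$. Let $r=\lceil\sqrt{v/\Lambda_2}\,\rceil$.
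For $0\le i\le N_*$,
\[
\frac{P(N=i+r)}{P(N=i)}\ge\Big(\frac v{N_*+r}\Big)^r\ge c\min(1,v/\Lambda_2).
\]
To see the last step, note that $r=1$ if $v<\Lambda_2$. Otherwise
$r\le2\sqrt{v/\Lambda_2}$ and $(N_*+r)/v\le1+C\sqrt{\Lambda_2/v}$. Summing over $i$
shows that, whenever $P(a)\ge\epsilon$,
\[
V(a)\ge\min(r^2,\bar a)\,P(a+r)\ge c\min(v/\Lambda_2,\bar a)\,P(a).
\]
Use \eqref{eq:haz}, and split the second sum below at $a=k/2$:
\begin{align*}
\sum_{P(a)\ge\epsilon}\frac{p(a)}{V(a)}
&\le\frac{C\Lambda_2}v\sum_{P(a)\ge\epsilon}\frac{p(a)}{P(a)}
+C\sum_{P(a)\ge\epsilon}\frac{p(a)}{\bar aP(a)}\\
&\le C\Big(\frac{\Lambda_2^2}v+\rho_0+\frac{\Lambda_2}k\Big)
\le\frac{C\Lambda_2^2}v .
\end{align*}
Multiplying by $(\log M)/m=xv/k$ proves \eqref{eq:pois}.

\emph{Part (c).} By the inequalities of Chebyshev and Markov, $p$ gives mass at
least $1/4$ to $[k-2\sqrt v,\,2k]$. For $a$ in this interval, $\bar a\le2k$ and
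$V(a)\le\min(2k,5v)$. Thus
\[
\rho\ge c\min\Big\{\frac1k,\ \frac{\log M}{m\min(v,k)}\Big\}\ge\frac c{mk},
\]
and Theorem~\ref{th:main} applies. \qed

\medskip
\emph{Corollary \ref{cor}.} Take a regular grid of $M=\lceil2Kmk\rceil^d$ parameter
values. Every $\delta_\theta$ is uniformly within $1/(2mk)$ of a grid rule, so
their MSEs differ by at most $2/(mk)$. Put $x=\min\{1,(\log M)/m\}$. Applying the
bounds of part (b) to each $p_j$ gives $\rho_0\le4/k$ and
$\rho\le C(x/k)\log^2(e/x)$. Use Theorem~\ref{th:up} with
$\Lambda=\log(e/x)\le2\log(em)$, and note that $\log M\le2d\log(2Kmk)$. \qed

\end{document}
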